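# Technical Note: On the Sample Complexity of Minimizing Weighted Quantiles of Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Fu (2015) showed that infinitesimal perturbation analysis (IPA) estimates a quantile sensitivity without batching when the sample derivative is a function of the output, which is a form of rank invariance. We show that approximate rank invariance holds automatically among the near-optimal solutions of a convex risk minimization problem with strictly monotone quantile weights. For losses in $[0,1]$ that are convex in $d$ parameters, we obtain the minimax rate of every spectral risk measure with square-integrable weights, without logarithmic factors. For the mean–Gini and expected-maximum objectives, accuracy $\varepsilon$ takes on the order of $d/\varepsilon^{3/2}+1/\varepsilon^{2}$ scenarios, whereas the mean and conditional value at risk take $d/\varepsilon^{2}$. We characterize the square-integrable weights for which the dimension leaves the leading term. For the first two objectives and Lipschitz losses, an IPA cutting-plane method keeps the dimension out of the leading term even when every simulation run is counted.

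*Key words:* quantile, spectral risk measure, sample complexity, Monte Carlo simulation, perturbation analysis

## 1. Introduction

Quantile sensitivities are estimated mainly in order to optimize. Hong (2009) derived a batched IPA estimator for them. Jiang and Fu (2015) proved that batching is unnecessary when the sample derivative has the form $dh/d\theta=\phi(h)$. If $\phi$ is Lipschitz, this condition keeps sample paths from crossing, so one ranking of the scenarios serves every value of $\theta$. Few models have this property. Later work treats weighted averages of quantiles, which include conditional value at risk (CVaR) and the other spectral risk measures of Acerbi (2002). Glynn et al. (2021) estimated their sensitivities, and Mehta et al. (2023) and Cao, Hu and Hu (2026) gave optimization algorithms.

A basic question is how many scenarios this optimization requires. For the mean of a bounded Lipschitz convex loss in $d$ parameters, on the order of $d/\varepsilon^2$ scenarios suffice, up to a logarithm (Shapiro and Nemirovski 2005). On a cube this many are necessary (Nemirovski and Yudin 1983, Agarwal et al. 2012). The general guarantees for risk measures come from uniform convergence, and so do not improve on this order (Khim et al. 2020, Leqi et al. 2022, Bartl and Tangpi 2023). Faster rates for the mean are known under curvature assumptions (Koren and Levy 2015, Bartl and Mendelson 2022). Closest in spirit is the work of Carmon, Livni and Yehudayoff (2023). They use an optimality condition to bound the sample complexity of empirical mean minimization by roughly $d/\varepsilon$ plus that of linear losses. The latter is $1/\varepsilon^2$ on a Euclidean ball, but it is again $d/\varepsilon^2$ on a cube.

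This note shows that strict risk aversion removes the product $d/\varepsilon^2$, for all bounded convex losses on all convex bodies. The reason is that near-optimal decisions are forced to rank the scenarios in nearly the same way. Throughout, losses lie in $[0,1]$ and the quantile weights are square-integrable. Theorem 1 determines the minimax rate of each such spectral risk measure. Theorem 2 shows that, even among nonmonotone weights, the dimension leaves the leading term exactly when the weights increase toward the bad tail with no flat positive piece. Theorem 3 gives the complexity $d/\varepsilon+1/\varepsilon^2$ for Lipschitz quantile functions and smooth weights with nonzero slope. Theorem 4 counts simulation runs instead of scenarios, for Lipschitz losses.

Several tools are borrowed. The dual representation goes back to Schmeidler (1986). Bounding a variance by an excess risk is familiar from classification and ranking, where it follows from an assumption on the distribution (Tsybakov 2004, Clémençon, Lugosi and Vayatis 2008). Lemma 4 combines the localization method of Catoni (2007) with a volume comparison of the kind used by Kalai and Vempala (2006).

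## 2. Weighted Quantiles and a Common Ranking

Let $X$ be a random scenario with unknown law $P$, and let $h(X;\theta)$ be the loss of a decision $\theta\in\Theta$. The following assumption is in force throughout.

**A1.** The set $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior. The function $h$ is jointly measurable with values in $[0,1]$, and $h(x;\cdot)$ is convex for every $x$.

Let $\sigma\ge0$ be a weight function on $(0,1)$ with $\int\sigma=1$ and $\|\sigma\|=(\int\sigma^2)^{1/2}<\infty$. Put $g(p)=\int_0^p\sigma$, and $g(p)=1$ for $p\ge1$. Write $q_\alpha(\theta)$ for the $\alpha$-quantile of the loss, and $A_{\theta,y}=\{h(X;\theta)>y\}$. The objective is

$$R(\theta)=\int_0^1\sigma(p)\,q_{1-p}(\theta)\,dp=\int_0^1 g\big(P(A_{\theta,y})\big)\,dy. \tag{1}$$

Except in Theorem 2, $\sigma$ is nonincreasing. Then $g$ is concave, $R$ is convex, and (1) is a spectral risk measure.

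Let $R^*=\inf_\Theta R$ and $\Delta=R-R^*$. For $n\ge d$, the minimax error is

$$\mathcal E(n,d)=\sup_{(\Theta,h)}\ \inf_{\hat\theta}\ \sup_P\ \mathbb E\,\Delta(\hat\theta),$$

where $\hat\theta$ ranges over all rules based on $n$ independent scenarios. The letters $c$ and $C$ denote positive absolute constants unless stated otherwise.

Let $P_n$ be the empirical law, and order the sampled losses as $h_{(1)}(\theta)\ge\dots\ge h_{(n)}(\theta)$. Replacing $P$ by $P_n$ in (1) gives

$$R_n(\theta)=\sum_{i=1}^n\big[g(i/n)-g((i-1)/n)\big]\,h_{(i)}(\theta). \tag{2}$$

The weights in (2) are nonincreasing, so $R_n$ is convex. The same weighted sum of sample subgradients is a subgradient of $R_n$. Its terms are the unbatched IPA estimators of Jiang and Fu (2015).

The rates will be expressed through the following modulus, defined for $t>0$ with $\sup\emptyset=0$:

$$M(t)=g(t)+\sup_{a\ge t,\ w\ge0,\ a+w<1}\Big\{\sigma(a)\sqrt{tw}-w\,[\sigma(a)-\sigma(a+w)]\Big\}. \tag{3}$$

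The first term in braces measures the sampling noise in a band of ranks of width $w$. The second measures the cost of reordering that band. Concavity of $g$ and the substitution $w\mapsto w/\lambda$ show that

$$M(\lambda t)\le\lambda M(t),\qquad\lambda\ge1. \tag{4}$$

**Example 1.** Table 1 gives $M$ up to absolute constants for three common families. The calculations are in Appendix A. In the table, $h'$ is an independent copy of $h$.

**Table 1** The modulus for $t\le1/r$ (first two rows) and $t\le1$ (last row)

| Objective | $g(p)$ | $M(t)$ |
|---|---|---|
| CVaR with tail probability $1/r$ (the mean if $r=1$) | $\min\{rp,1\}$ | $(rt)^{1/2}$ |
| Expected maximum of $r\ge2$ independent copies | $1-(1-p)^r$ | $(rt)^{2/3}$ |
| Mean–Gini, $\mathbb Eh+\frac\lambda2\mathbb E\lvert h-h'\rvert$, $0<\lambda\le1$ | $p+\lambda p(1-p)$ | $\min\{t^{1/2},\lambda^{-1/3}t^{2/3}\}$ |

To construct the common ranking, append an unused uniform random number to each scenario, so that $P$ is atomless. Every random variable $Z$ is then a.s. a nonincreasing function of some uniform variable $V$ (Ryff 1970). We call $V$ a *ranking* for $Z$ and put $B_p=\{V\le p\}$. Define

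$$\mathcal Z=\{Z\ge0:\ \mathbb EZ=1,\ \mathbb E[Z1_A]\le g(P(A))\text{ for all events }A\}.$$

For $Z\in\mathcal Z$, let $\delta(A)=g(P(A))-\mathbb E[Z1_A]\ge0$. By (1),

$$R(\theta)-\mathbb E[Zh(X;\theta)]=\int_0^1\delta(A_{\theta,y})\,dy. \tag{5}$$

**Lemma 1.** *(i) There is a single $Z\in\mathcal Z$ such that $\int_0^1\delta(A_{\theta,y})\,dy\le\Delta(\theta)$ for all $\theta\in\Theta$.*

*(ii) Let $Z\in\mathcal Z$ have ranking $V$. If $P(A)=p$ and $w=P(A\setminus B_p)>0$, then*

$$4\delta(A)\ge w\,[\sigma(p-w/2)-\sigma(p+w/2)].$$

*Proof:* If $V$ is a ranking for $h(X;\theta)$, then $\sigma(V)\in\mathcal Z$, and (5) vanishes for this choice. Hence $R(\theta)=\max_{\mathcal Z}\mathbb E[Zh(X;\theta)]$. The set $\mathcal Z$ is convex and closed in $L^1$. It is uniformly integrable because $g(0+)=0$, so it is weakly compact.

The minimax theorem of Fan (1953) applies to a function that is concave and upper semicontinuous in a compact variable and convex in the other variable. It gives $Z\in\mathcal Z$ with $\mathbb E[Zh(X;\theta)]\ge R^*$ for all $\theta$. Part (i) now follows from (5).

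For (ii), write $B=B_p$. This event maximizes $\mathbb E[Z1_B]$ among events of probability $p$, so $\delta(B)\le\delta(A)$. Also

$$\mathbb E[Z(1_A+1_B)]=\mathbb E[Z(1_{A\cup B}+1_{A\cap B})]\le g(p+w)+g(p-w).$$

Therefore

$$2\delta(A)\ge2g(p)-g(p+w)-g(p-w)=\int_0^w[\sigma(p-s)-\sigma(p+s)]\,ds.$$

Restricting the integral to $[w/2,w]$ proves (ii). □

**Remark 1.** Exact rank invariance says that every event $A_{\theta,y}$ belongs to one chain $(B_p)$. When $\sigma$ is strictly decreasing, Lemma 1 says that this is approximately true, on average over $y$, for every near-optimal $\theta$. The chain comes from the dual solution, so ties in the optimal loss cause no difficulty. It is used only in the analysis.

The next lemma splits an error in $P(A)$ into two parts. The part $z$ will be the error along the chain, and $x$ will be the remainder.

**Lemma 2.** *Let $Z\in\mathcal Z$ have ranking $V$, and let $p=P(A)>0$, $w=P(A\setminus B_p)$, $t>0$ and $K\ge1$. If $|x|\le(\sqrt{wt}+t)/(16K)$ and $p+x+z\in[0,1]$, then*

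$$|g(p+x+z)-g(p)|\le\delta(A)/K+M(t)+2|z|\,g(p)/p.$$

*Proof:* Let $\omega(s)$ be the maximum of $|g(p')-g(p)|$ over $p'\in[0,1]$ with $|p'-p|\le s$. The left side is at most $\omega(2|x|)+\omega(2|z|)$. Concavity gives $\omega(s)\le s\,g(p)/p$, which bounds the second term. It also gives $\omega(s)\le g(s)$.

If $w<2t$, then $2|x|\le t$, so $\omega(2|x|)\le g(t)\le M(t)$.

If $w\ge2t$, then $2|x|\le\sqrt{wt}/(4K)\le w/2$. Put $a=p-w/2$. Since $w\le\min\{p,1-p\}$, we have $a\ge t$ and $a+w<1$. By (3) and Lemma 1(ii),

$$\omega(2|x|)\le\frac{\sigma(a)\sqrt{wt}}{4K}\le\frac{M(t)+4\delta(A)}{4K}.\qquad\square$$

An event of probability zero a.s. contains no sampled scenario, so we ignore such events below. The error along the chain is controlled by

$$S=\sup_{0<p\le1}g(p)\,\big|P_n(B_p)/p-1\big|,$$

which involves neither $\theta$ nor $d$.

**Lemma 3.** $\mathbb ES^2\le64\|\sigma\|^2/n$.

*Proof:* The process $P_n(B_p)/p$ is a martingale as $p$ decreases. Doob's inequality gives $\mathbb E\sup_{p\ge a}(P_n(B_p)/p-1)^2\le4/(na)$. Sum over dyadic intervals and use the fact that $g(p)/p$ is nonincreasing:

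$$\mathbb ES^2\le\frac8n\sum_{j\ge0}2^jg(2^{-j})^2\le\frac{16}n\int_0^1\frac{g(p)^2}{p^2}\,dp.$$

By Hardy's inequality, the integral is at most $4\|\sigma\|^2$. □

## 3. Minimax Rates and Simulation Budget

We first count scenarios, allowing each one to be evaluated at any number of decisions. We prove matching bounds, identify the weights for which the leading term is dimension-free, and give a faster rate for regular output distributions. We then charge for every evaluation.

### 3.1. Number of Scenarios

The upper bound is attained by a smoothed minimizer of (2). For $\beta>0$, let

$$\hat\theta_\beta=\int_\Theta\theta\,\pi(\theta)\,d\theta,\qquad\pi(\theta)\propto e^{-\beta R_n(\theta)}.$$

Fix $Z$ from Lemma 1(i) and a ranking for it. Define

$$Y(\theta)=\big(|R_n(\theta)-R(\theta)|-\Delta(\theta)/4-2S\big)_+. \tag{6}$$

**Lemma 4.** *If $\mathbb Ee^{\beta Y(\theta)}\le e^{2d}$ for every $\theta$, then $\mathbb E\Delta(\hat\theta_\beta)\le12d/\beta+64\|\sigma\|/\sqrt n$.*

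*Proof:* Let $W(b)=\int_\Theta e^{-b\Delta}$. Contracting $\Theta$ by the factor $1/5$ toward a point $\theta_0$ gives $W(5b)\ge5^{-d}e^{-4b\Delta(\theta_0)}W(b)$, by convexity. Letting $\Delta(\theta_0)\to0$ yields $W(\beta/4)\le5^dW(5\beta/4)$.

For a density $\nu$, write $\nu(f)=\int f\nu$ and $H(\nu)=\int\nu\log\nu$. For bounded $f$ we have $\nu(f)+H(\nu)\ge-\log\int e^{-f}$, with equality when $\nu\propto e^{-f}$. In particular, $\pi$ minimizes $\beta\nu(R_n)+H(\nu)$. Comparing it with $\nu\propto e^{-5\beta\Delta/4}$ and using (6) gives

$$\frac\beta2\pi(\Delta)+\big[\beta\pi(\Delta/4-Y)+H(\pi)\big]\le-\log W(5\beta/4)+\beta\nu(Y)+4\beta S.$$

The bracket is at least $-\log\int e^{-\beta\Delta/4+\beta Y}$. By Jensen's inequality, the expectation of this quantity is at least $-\log W(\beta/4)-2d$, and $\beta\,\mathbb EY(\theta)\le2d$. Thus

$$\frac\beta2\,\mathbb E\pi(\Delta)\le(4+\log5)\,d+4\beta\,\mathbb ES.$$

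Finally, $\Delta(\hat\theta_\beta)\le\pi(\Delta)$ by convexity, and Lemma 3 bounds $\mathbb ES$. □

The lower bounds use a *band model* on $\Theta=[-1,1]^d$. Its parameters are $a\ge0$ and $w>0$ with $a+w\le1$, a number $\gamma\in(0,1]$, and an unknown $v\in\{-1,1\}^d$. With probability $a$ the loss is identically 1, and with probability $1-a-w$ it is identically 0. Otherwise the scenario consists of a uniform index $i\in\{1,\dots,d\}$ and a sign $\xi$ with conditional mean $\gamma v_i$, and the loss is $(1-\xi\theta_i)/2$.

Put $D(\theta)=d^{-1}\sum_i(1-v_i\theta_i)$. For $0\le y<1$ we can write $P(A_{\theta,y})=a+w\varphi_\theta(y)$, where

$$0\le\varphi_\theta\le1,\qquad\int_0^1\varphi_\theta=\frac{1-\gamma+\gamma D(\theta)}2,\qquad\varphi_v\equiv\frac{1-\gamma}2. \tag{7}$$

**Lemma 5.** *Let $t=d/n$, and let $v$ be uniformly distributed. Suppose that $w\le t/2$, or that $\gamma\le\min\{\frac12,\frac14\sqrt{t/w}\}$. Then every rule satisfies $\mathbb ED(\hat\theta)\ge1/2$.*

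*Proof:* This is Assouad's argument. It suffices to show that changing one sign $v_i$ changes the law of the sample by at most $1/2$ in total variation, because then $\mathbb E(1-v_i\hat\theta_i)\ge1/2$.

In the first case, index $i$ appears in the sample with probability at most $nw/d\le1/2$. In the second case, the Kullback–Leibler divergence is $(w/t)\,\gamma\log\frac{1+\gamma}{1-\gamma}\le3w\gamma^2/t\le3/16$, and Pinsker's inequality applies. □

We can now state the main result. Let $\kappa_n=\max_{1/n\le p\le1}g(p)/\sqrt p$, so that $1\le\kappa_n\le\|\sigma\|$.

**Theorem 1.** *Under A1, for every nonincreasing square-integrable weight function $\sigma$ and all $n\ge d\ge1$,*

$$c\Big[M\Big(\frac dn\Big)+\frac{\kappa_n}{\sqrt n}\Big]\le\mathcal E(n,d)\le C\Big[M\Big(\frac dn\Big)+\frac{\|\sigma\|}{\sqrt n}\Big].$$

*The rule $\hat\theta_\beta$ with $\beta=2^{-15}d/M(d/n)$ attains the upper bound. The lower bound holds already for affine losses on a cube.*

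*Proof:* Put $t=d/n$.

*Upper bound.* Let $A$ be an event with $p=P(A)$ and $w=P(A\setminus B_p)$. Write $P_n(A)=p+x+z$, where $x=P_n(A)-P_n(B_p)$ and $z=P_n(B_p)-p$. The variable $1_A-1_{B_p}$ is bounded by 1 and has mean zero and variance $2w$. By Bernstein's inequality, $|x|\le2\sqrt{wu/n}+u/n$ with probability at least $1-2e^{-u}$.

On this event, Lemma 2 applies with $K=4$ and with $2^{14}u/n$ in place of $t$. For $u\ge d$, (4) then gives

$$Y_A:=\big(|g(P_n(A))-g(p)|-\delta(A)/4-2S\big)_+\le M(2^{14}u/n)\le\frac u{2\beta}.$$

Any $Y\ge0$ with $\Pr\{Y>u/(2\beta)\}\le4e^{-u}$ for all $u\ge d$ satisfies

$$\mathbb Ee^{\beta Y}\le e^{d/2}+4e^{-d/2}\le e^{2d}. \tag{8}$$

By (1) and Lemma 1(i), $Y(\theta)\le\int_0^1Y_{A_{\theta,y}}\,dy$. Jensen's inequality and (8) give $\mathbb Ee^{\beta Y(\theta)}\le e^{2d}$, and Lemma 4 proves the upper bound.

*Lower bound by $g(t)$.* Use the band model with $a=0$, $w=t/2$ and $\gamma=1$. Then $R(v)=0$, while concavity and (7) give $R(\theta)\ge g(w)D(\theta)/2$. By Lemma 5, $\mathcal E(n,d)\ge g(t/2)/4\ge g(t)/8$.

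*Lower bound by the supremum in (3).* Fix an admissible pair $(a,w)$, and let $e=\sigma(a)-\sigma(a+w)$. If $w<64t$, the expression in braces is at most $8t\sigma(t)\le8g(t)$, and the previous step covers it.

Otherwise, use the band model with this $a$, width $w'=w/256$, and $\gamma=\frac14\sqrt{t/w'}\le\frac12$. For $0\le s\le w'$,

$$\sigma(a)s-w'e\le g(a+s)-g(a)\le\sigma(a)s.$$

By (7), $R(\theta)-R(v)\ge\sigma(a)w'\gamma D(\theta)/2-w'e$. Lemma 5 yields

$$\mathcal E(n,d)\ge\frac{\sigma(a)\sqrt{tw'}}{16}-w'e=\frac{\sigma(a)\sqrt{tw}-we}{256}.$$

*Lower bound by $\kappa_n/\sqrt n$.* Let $m=\lceil\pi\sqrt n\rceil$ and $p_j=\sin^2(j\pi/2m)$ for $0\le j\le m$. The Bernoulli laws with parameters $p_j$ and $p_{j+1}$ have Hellinger affinity $\cos(\pi/2m)$. Their $n$-fold products are therefore within $\sqrt n\sin(\pi/2m)\le1/2$ in total variation. For $p\ge1/n$, at most $C\sqrt{np}$ of the intervals $[p_j,p_{j+1}]$ cover $[0,p]$. Hence some $j$ has $G:=g(p_{j+1})-g(p_j)\ge c\kappa_n/\sqrt n$.

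Let $T$ be Bernoulli with one of these two parameters, and take

$$h=\frac{1+\theta_1}2\,T+\frac{1-\theta_1}2\,\bar r, \tag{9}$$

where $\bar r$ is the midpoint of the two possible risks of $T$. The excess risks under the two laws add up to $G/2$ at every $\theta$. Every rule thus has expected excess risk at least $G/8$ under one of them. □

**Example 2.** For the first two rows of Table 1 and $n\ge rd$, both $\kappa_n$ and $\|\sigma\|$ are of order $\sqrt r$. For $\varepsilon$ below an absolute constant, the number of scenarios needed for error $\varepsilon$ is therefore, up to absolute constants,

$$\frac{rd}{\varepsilon^2}\quad\text{for CVaR},\qquad\qquad r\Big(\frac d{\varepsilon^{3/2}}+\frac1{\varepsilon^2}\Big)\quad\text{for the expected maximum}.$$

Both objectives concentrate on roughly the worst fraction $1/r$ of the outcomes.

**Remark 2.** No weight function in Theorem 1 improves on the exponent $3/2$. Choose a point $a$ at which $\sigma$ is positive and differentiable, and let $w$ be a small multiple of $t^{1/3}$ in (3). This gives $M(t)\ge c_\sigma t^{2/3}$ for small $t$.

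Ordinary minimization of (2) loses at most a logarithm under the following assumption. The models in the proof above satisfy it with half the maximum norm.

**A2.** In some norm on $\mathbb R^d$, the set $\Theta$ has diameter at most 1 and every $h(x;\cdot)$ is 1-Lipschitz.

**Proposition 1.** *Under A2 and the assumptions of Theorem 1, any measurable minimizer $\hat\theta$ of $R_n$ satisfies*

$$\mathbb E\Delta(\hat\theta)\le C\big[M(d/n)\log(3n/d)+\|\sigma\|/\sqrt n\big].$$

*Proof:* Let $t=d/n$, and take a $t$-net of $\Theta$ with at most $(3/t)^d$ points. Let $Y^*$ be the maximum of $Y$ over the net. The exponential moment bound in the proof of Theorem 1 gives $\beta\,\mathbb EY^*\le d\log(3/t)+2d$.

Both $R$ and $R_n$ are 1-Lipschitz, so $|R_n-R|\le\Delta/4+Y^*+2S+3t$ on $\Theta$. Comparing $\hat\theta$ with a minimizer of $R$ gives $\Delta(\hat\theta)\le\frac83(Y^*+2S+3t)$. The claim follows from Lemma 3 and $t\le g(t)\le M(t)$. □

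The next result allows nonmonotone weights, such as those of a trimmed mean or of the expected sample quantile of a batch.

**Theorem 2.** *Assume A1, and let $\sigma\ge0$ be square-integrable with integral 1.*

*(i) If $g$ is concave, and strictly concave on $\{g<1\}$, then $\limsup_{n\to\infty}\sqrt n\,\mathcal E(n,d)\le C\|\sigma\|$ for every $d$.*

*(ii) In every other case there is $c_\sigma>0$ such that $\mathcal E(n,d)\ge c_\sigma\sqrt{d/n}$ for all $n\ge d$.*

*Proof:* For (i), take the nonincreasing version of $\sigma$. By Theorem 1, it suffices to show that $M(t)=o(\sqrt t)$. The Cauchy–Schwarz inequality gives $g(t)=o(\sqrt t)$.

Suppose that, along a sequence $t\to0$, there are pairs $(a,w)$ for which the expression in braces in (3) exceeds $\eta\sqrt t$, with $\eta>0$ fixed. That expression is at most $2g(t)$ when $w\le4t$, so eventually $w>4t$. Its positivity implies

$$\sigma(a+w)\ge\big(1-\sqrt{t/w}\big)\sigma(a)\ge\sigma(a)/2.$$

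Hence $\eta^2\le\sigma(a)^2w\le4\int_a^{a+w}\sigma^2$. Along a subsequence, the intervals $[a,a+w]$ therefore converge to an interval $I$ of positive length. Then $t/w\to0$ and $\sigma(a+w)/\sigma(a)\to1$. It follows that $\sigma$ is a positive constant inside $I$, which contradicts strict concavity.

In case (ii), $g$ has a chord of positive slope $\lambda$ such that $g$ lies on or below the chord at some interior point. The difference between $g$ and the chord then attains its minimum at an interior point $p$. So there is $w>0$ with $[p-w,p+w]\subset[0,1]$ and

$$g(p+s)\ge g(p)+\lambda s,\qquad|s|\le w.$$

Use the band model with this $w$, with $\gamma=\frac14\sqrt{d/n}$, and with $a=p-w(1-\gamma)/2$. By (7), $R(v)=g(p)$ and $R(\theta)\ge g(p)+\lambda w\gamma D(\theta)/2$. Lemma 5 gives $\mathcal E(n,d)\ge(\lambda w/16)\sqrt{d/n}$. □

The band models have discrete outputs, whereas quantile sensitivity analysis normally assumes a positive density. A uniform assumption of that type changes the rate.

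**A3.** For every $\theta\in\Theta$, the function $\alpha\mapsto q_\alpha(\theta)$ is $L$-Lipschitz.

For example, A3 holds if each loss is supported on an interval on which its density is at least $1/L$. Let $\mathcal E_L(n,d)$ be the minimax error over laws that satisfy A3. The following theorem is proved in Appendix B.

**Theorem 3.** *Assume A1 and A3 with $L\ge2$. Let $\sigma$ be continuously differentiable on $[0,1]$ with $\sigma'<0$. Then, for all $n\ge d$ and up to constants depending only on $\sigma$ and $L$,*

$$\mathcal E_L(n,d)\asymp\frac dn+\frac1{\sqrt n}.$$

### 3.2. Number of Simulation Runs

A *run* returns $h(x;\theta)$ and a sample subgradient at one chosen interior point $\theta$, for a new or stored scenario $x$. We count runs and do not charge for arithmetic. The preceding lower bounds apply to runs, since a run uses at most one new scenario. The upper bounds do not apply directly, since they evaluate each scenario many times. The common ranking allows most scenarios to be run only once.

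**Theorem 4.** *Assume A1 and A2, and let $\sigma$ be nonincreasing and square-integrable. Let $0<\varepsilon\le1/2$, and let $\tau\in(0,1]$ satisfy $M(\tau)\le\varepsilon/100$. There is a method with $\mathbb E\Delta(\hat\theta)\le\varepsilon$ whose number of runs is at most*

$$C\Big[\frac{\|\sigma\|^2}{\varepsilon^2}+\frac{d^6\log^5(1/\varepsilon)}{\tau}\Big].$$

For a fixed mean–Gini or expected-maximum objective, this bound is $O(\varepsilon^{-2}+d^6\varepsilon^{-3/2}\log^5(1/\varepsilon))$. For the mean and CVaR, every method needs on the order of $d\varepsilon^{-2}$ runs or more in the worst case.

*Proof:* Set $J=\lceil\log_2(1/\varepsilon)\rceil+1$ and $\varepsilon_j=2^{-j}$, so that $\varepsilon_J\le\varepsilon/2<\varepsilon_{J-1}$. With a sufficiently large absolute constant $C_0$, put

$$k=20d^{3/2},\qquad K=50(k+2),\qquad u=C_0d\log(1/\varepsilon),\qquad m=\lceil(80K)^2u/\tau\rceil.$$

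Let $N_j$ be the least multiple of $m$ that is at least $C_0\|\sigma\|^2\varepsilon^{-3/2}\varepsilon_j^{-1/2}$. Starting from $\Theta_0=\Theta$, perform the following steps for $j=0,\dots,J-1$.

1. Find a *center* $\theta_j\in\Theta_j$, meaning that $\theta_j-(\theta-\theta_j)/k\in\Theta_j$ for all $\theta\in\Theta_j$.
2. Run $N_j$ new scenarios at $\theta_j$ and sort them by loss, breaking ties at random. Divide them into $m$ consecutive blocks of equal size, and keep one uniformly chosen scenario from each block. Let $\tilde P$ be the empirical law of the kept scenarios, and let $\tilde R_j$ be their objective (2).
3. Find $\ell_j$ with $0\le\ell_j-\min_{\Theta_j}\tilde R_j\le\varepsilon_j/10$. Put $\Theta_{j+1}=\{\theta\in\Theta_j:\tilde R_j(\theta)\le\ell_j+\varepsilon_j/5\}$.

The output is a center of $\Theta_J$. Step 2 takes $O(\|\sigma\|^2\varepsilon^{-2}+Jm)$ runs in total. Appendix C carries out the remaining steps with IPA cutting planes in $O(d^2J^4m)$ runs. This proves the bound on cost.

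Call $\Theta_j$ *good* if it contains a minimizer of $R$ and $\Delta\le\varepsilon_j$ on it. The set $\Theta_0$ is good. If $\Theta_j$ is good and

$$\sup_{\Theta_j}|\tilde R_j-R|\le\varepsilon_j/10, \tag{10}$$

then $\Theta_{j+1}$ is good, by its definition. We condition on the past, suppose that $\Theta_j$ is good, and bound the probability that (10) fails.

*The center supplies a ranking.* Let $V$ be the ranking for $h(X;\theta_j)$ used in Step 2, and let $Z=\sigma(V)$. The convex function $\psi(\theta)=\mathbb E[Zh(X;\theta)]$ is at most $R$, with equality at $\theta_j$. For $\theta\in\Theta_j$, put $\theta'=\theta_j-(\theta-\theta_j)/k$. Convexity gives

$$\psi(\theta)\ge(k+1)\psi(\theta_j)-k\psi(\theta')\ge R^*-k\varepsilon_j.$$

Thus the integral in (5) is at most $(k+1)\varepsilon_j$ throughout $\Theta_j$.

*Thinning adds little error.* Write $N=N_j$. For an event $A$, define $p$ and $w$ as in Lemma 2, and let $f=1_A-1_{B_p}$. Given the $N$ scenarios, the selections are independent. Apply $y\le e^{y-1}$ to the average of $e^{\lambda f}$ over each block. For $|\lambda|\le1/2$, this gives

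$$\mathbb Ee^{\lambda m\tilde Pf}\le\mathbb E\exp\Big\{\frac mN\sum_{i=1}^N\big(e^{\lambda f(X_i)}-1\big)\Big\}\le e^{6mw\lambda^2}.$$

The last step uses independence, the bound $e^s\le1+s+s^2$ for $|s|\le1$, and $P(f=1)=P(f=-1)=w$.

The event $B_p$ splits at most one block, so $|\tilde P(B_p)-P_N(B_p)|\le1/m$. Combining this with Chernoff's bound, we obtain, with probability at least $1-2e^{-u}$,

$$|\tilde P(A)-P_N(B_p)|\le5\sqrt{wu/m}+3u/m\le\frac{\sqrt{w\tau}+\tau}{16K}. \tag{11}$$

*Uniformity.* Let $\eta=\varepsilon/400$. Take an $\eta$-net of $\Theta_j$, and round the loss at each net point down to a multiple of $\eta$. The rounded losses have at most $(3/\eta)^d(1+1/\eta)$ exceedance events. For large $C_0$, (11) holds for all of them except with probability $\varepsilon/8$.

Rounding increases the integral in (5) by at most $\eta$. Apply Lemma 2 with $t=\tau$ and $z=P_N(B_p)-p$, and integrate over $y$. With $S$ computed from the $N$ scenarios, we get

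$$\sup_{\Theta_j}|\tilde R_j-R|\le\frac{(k+2)\varepsilon_j}K+M(\tau)+4\eta+2S\le\frac{3\varepsilon_j}{50}+2S.$$

By Lemma 3, (10) therefore fails with probability at most $\varepsilon/8+C\|\sigma\|^2/(N_j\varepsilon_j^2)$.

If the first failure occurs in round $j$, the output still lies in the good set $\Theta_j$. Hence

$$\mathbb E\Delta(\hat\theta)\le\varepsilon_J+\sum_{j<J}\varepsilon_j\Big(\frac\varepsilon8+\frac{C\|\sigma\|^2}{N_j\varepsilon_j^2}\Big)\le\frac{3\varepsilon}4+\frac C{C_0}\,\varepsilon^{3/2}\sum_{j<J}\varepsilon_j^{-1/2}.$$

The right side is at most $\varepsilon$ when $C_0$ is large. □

## 4. Conclusion

The rank invariance behind the unbatched IPA estimator is rare as an exact property of a model. For bounded convex losses and strictly decreasing $\sigma$, however, it holds approximately near the optimum. Quantifying this gives the minimax rate of every square-integrable spectral risk measure. It also shows that the $d/\varepsilon^2$ complexity of the mean and of CVaR is caused by their flat weights.

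These results compare different objectives in the worst case. They do not provide a cheaper way to minimize CVaR or a single quantile. The factor $d^6$ in Theorem 4 has not been optimized, and we do not know whether runs and scenarios have the same complexity in the lower-order term.

## Appendix

### A. Calculations for Table 1

For CVaR, the expression in braces in (3) is at most $\sqrt{rt}$ if $\sigma(a+w)=r$, and at most $rt/4$ otherwise. Also $g(t)=rt$. For the lower bound, take $a=t$ and $w=1/(4r)$ when $rt\le1/2$, and use $g(t)$ otherwise.

For the expected maximum, $\sigma\le r$ and $\sigma(a+w)\le e^{-rw/2}\sigma(a)$. With $s=rw$, the expression is at most

$$\big(\sqrt{rts}-s\min\{s,1\}/3\big)_+\le C(rt)^{2/3},$$

and $g(t)\le rt$. If $rt\le1/2$, then $\sigma(t)\ge r/2$ and $|\sigma'|\le r^2$. At $a=t$ the expression is thus at least $\sqrt{rts}/2-s^2$, and we take $s=(rt)^{1/3}/4$. If $rt>1/2$, use $g(t)\ge1-e^{-1/2}$.

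For mean–Gini, the expression equals $\sigma(a)\sqrt{tw}-2\lambda w^2$. The upper bound follows from $\sigma\le2$, $w\le1$ and $g(t)\le2t$. For the lower bound, take $a=t$ and $w=\frac14\min\{1,(t/\lambda^2)^{1/3}\}$ when $t\le1/2$, noting that $\sigma(t)\ge1$. Otherwise use $g(t)\ge1/2$.

### B. Proof of Theorem 3

Here constants may depend on $\sigma$ and $L$. Let $\mu=\min(-\sigma')>0$. Take $Z=z(V)$ from Lemma 1(i), with $z$ nonincreasing. We first show that every event $A$ of probability $p$ satisfies

$$\mathbb E\big[\,|V-p|\,1_{A\triangle B_p}\big]\le8\delta(A)/\mu. \tag{12}$$

Let $w=P(A\setminus B_p)$ and $\delta_0=\delta(B_p)$. For $0<s<w$, let $x(s)$ and $\bar x(s)$ be the increasing rearrangements of $p-V$ on $B_p\setminus A$ and of $V-p$ on $A\setminus B_p$. Both are at least $s$, because $V$ is uniform. The left side of (12) is $\int_0^w(x+\bar x)$, and

$$\delta(A)=\delta_0+\int_0^w[z(p-x)-z(p+\bar x)]\,ds.$$

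The concave function $v\mapsto\int_0^vz$ lies below $g$ and equals $g(p)-\delta_0$ at $p$. Comparing its slopes with its chords gives

$$z(p-x)\ge\sigma(p)+\frac{\mu x}2-\frac{\delta_0}x,\qquad z(p+\bar x)\le\sigma(p)-\frac{\mu\bar x}2+\frac{\delta_0}{\bar x}.$$

The integrand is nonnegative, and by these bounds it is at least $\mu(x+\bar x)/4$ wherever $x\bar x\ge4\delta_0/\mu$. The remaining values of $s$ form an initial interval. For each such $s$,

$$\int_0^s(x+\bar x)\le s\,[x(s)+\bar x(s)]\le2x(s)\bar x(s)\le8\delta_0/\mu.$$

Hence $\int_0^w(x+\bar x)\le8\delta_0/\mu+4(\delta(A)-\delta_0)/\mu$, which proves (12).

*Upper bound.* Fix $\theta$. Write $h=h(X;\theta)$, $p_y=P(A_{\theta,y})$ and $\tilde h=q_{1-V}(\theta)$. Almost surely, for every $y$ strictly between $h$ and $\tilde h$, the scenario belongs to $A_{\theta,y}\triangle B_{p_y}$. For such $y$, A3 gives $y=q_{1-p_y}(\theta)$ and $|y-\tilde h|\le L|V-p_y|$. Integrating (12) over $y$ therefore yields

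$$\mathbb E(h-\tilde h)^2\le16L\Delta(\theta)/\mu.$$

Let $f=\int_0^1\sigma(p_y)(1_{A_{\theta,y}}-1_{B_{p_y}})\,dy$. Then $\mathbb Ef=0$ and $|f|\le\sigma(0)|h-\tilde h|$. Taylor's theorem and the inequality $\sigma(p)\le g(p)/p$ give

$$|R_n(\theta)-R(\theta)|\le|P_nf|+S+C\sup_y|P_n(A_{\theta,y})-p_y|^2.$$

By Bernstein's inequality, with probability at least $1-2e^{-u}$,

$$|P_nf|\le C\sqrt{\Delta(\theta)u/n}+Cu/n\le\Delta(\theta)/4+C'u/n.$$

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), the squared supremum exceeds $u/(2n)$ with probability at most $2e^{-u}$. Thus $\Pr\{Y(\theta)>C''u/n\}\le4e^{-u}$. Now (8) and Lemma 4, with $\beta=n/(2C'')$, give the upper bound.

*Lower bound by $d/n$.* With probability $1/2$, let the loss be uniform on $[0,1]$ and independent of $\theta$. This ensures A3. Otherwise let the loss be $T-b\xi\theta_i$, where $0<b\le1/4$. Here $(i,\xi)$ is as in the band model with $\gamma=\frac14\sqrt{d/n}$, and $T$ is independent and uniform on $[1/4,3/4]$. The proof of Lemma 5 applies unchanged.

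Let $\Psi(s)=\int_0^s\sigma(P(A_{0,y}))\,dy$, which has a Lipschitz derivative. Since $|P(A_{\theta,y})-P(A_{0,y})|\le b$, expanding $g$ in (1) and then $\Psi$ gives

$$R(\theta)-R(0)=\tfrac12\,\mathbb E[\Psi(T-b\xi\theta_i)-\Psi(T)]+O(b^2)=-\tfrac12\,b\gamma\,(1-D(\theta))\,\mathbb E\Psi'(T)+O(b^2).$$

The number $\mathbb E\Psi'(T)$ is positive and depends only on $\sigma$. Hence $\mathcal E_L(n,d)\ge cb\gamma-Cb^2$. Taking $b$ to be a small multiple of $\gamma$ gives a bound of order $d/n$.

*Lower bound by $n^{-1/2}$.* Use the model (9), with $T$ having one of the densities $1\pm(2y-1)/(4\sqrt n)$ on $[0,1]$. Assumption A3 holds. By Pinsker's inequality, the two sample laws are within $1/2$ in total variation. The tail probabilities of $T$ are $1-y\pm y(1-y)/(4\sqrt n)$, so its two risks differ by at least $c/\sqrt n$. The argument following (9) completes the proof. □

### C. The Cutting-Plane Steps in Theorem 4

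We use two facts about a convex body whose uniform law has mean zero and identity covariance. First, it contains the unit ball and lies in the ball of radius $d+1$ (Kannan, Lovász and Simonovits 1995). Second, a half-space containing a point at distance $s$ from the origin contains at least a fraction $1/e-s$ of its volume (Bertsimas and Vempala 2004).

The function $\tilde R_j$ is convex with values in $[0,1]$. Hence $\Theta_{j+1}$ contains the contraction of $\Theta_j$ by the factor $\varepsilon_j/5$ toward a minimizer of $\tilde R_j$ on $\Theta_j$. It follows that $\log(\operatorname{vol}\Theta/\operatorname{vol}\Theta_j)=O(dJ^2)$ for all $j\le J$, on every sample path.

A *test* at $\theta$ evaluates all functions $\tilde R_i$ constructed so far, together with their IPA subgradients. It costs at most $Jm$ runs. It either certifies that $\theta\in\Theta_j$ or gives a half-space that contains $\Theta_j$ and has $\theta$ on its boundary.

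To find a center, maintain a convex body $Q\supset\Theta_j$, initially $\Theta$. Choose coordinates in which $Q$ has mean zero and identity covariance, and test the $2d$ points $\pm e_i/10$. If all lie in $\Theta_j$, then $\Theta_j$ contains the ball of radius $1/(10\sqrt d)$ and lies in the ball of radius $2d$. The origin is then a center. Otherwise, cut $Q$ at a point that failed the test. This removes more than a quarter of its volume. The search therefore ends after $O(d^2J^2)$ tests.

To find $\ell_j$, restart from $Q=\Theta$ and repeatedly test the centroid of $Q$. If it lies outside $\Theta_j$, cut with a violated constraint. Otherwise record its value and cut with the subgradient of $\tilde R_j$, stopping if that subgradient is zero. Let $\Theta'$ be the contraction of $\Theta_j$ by the factor $\varepsilon_j/10$ toward a minimizer of $\tilde R_j$. After $O(dJ^2)$ cuts, $Q$ has smaller volume than $\Theta'$, so some point of $\Theta'$ has been removed. Only an objective cut can remove it. The value recorded at that cut is within $\varepsilon_j/10$ of the minimum, so the least recorded value serves as $\ell_j$.

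Over all rounds, the two searches use $O(d^2J^3)$ tests, and hence $O(d^2J^4m)$ runs. □
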